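# Exact Plateau Identities Show that Activated Relaxation in Spherical Spin Glasses Is All-or-Nothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Between its static and dynamical temperatures, a mean-field glass leaves its metastable state only after a time exponential in the system size $N$. We study what happens at such times for the equilibrium Langevin dynamics of spherical mixed $p$-spin models with $p\ge3$, under a unimodality condition satisfied by all pure models. We derive identities that force every plateau of the overlap, on any time scale, to solve the static mode-coupling equation. Outside a set of times of bounded logarithmic measure, the absolute overlap with the initial configuration is therefore either that of the state or zero. Up to an arbitrarily small change of temperature, the passage between the two occurs on a single time scale $\tau_{\rm erg}$. For non-pure models we obtain $N^{-1}\log\tau_{\rm erg}\sim A\,(T_d-T)^{3/2}$ as $T\uparrow T_d$, with $A$ explicit. For pure models this law fails, and the exponent lies between $1$ and $5/4$. For pure models with large $p$ and large $\beta<\beta_s$, we prove that the true barrier strictly exceeds the Franz–Parisi barrier.

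## I. Introduction

Below the dynamical temperature $T_d$ the Gibbs measure of a mean-field glass splits into exponentially many states, a few of which take over at the static temperature $T_s$. Between the two temperatures, the correlation function of an equilibrated system stops at a plateau [2,3]. Dynamical mean-field theory sends $N$ to infinity first, so it cannot see the end of this plateau.

Rizzo [1] used replicas and path integrals to compute the probability of a direct jump between two equilibrium states in finite time. He argued that its inverse overestimates the ergodic time $\tau_{\rm erg}$, and left three questions open. Can $\tau_{\rm erg}$ be computed? Does the barrier of the Franz–Parisi potential [4,5] have a dynamical meaning? How does activation set in at $T_d$?

A more basic question lies behind these. The neighbors of a state have a large overlap with it [6,7], so the system might lose memory in stages, with new plateaus on a continuum of exponential time scales. Alternatively it might hop between unrelated states, as in the trap-like picture suggested in [8]. Rigorous work gives lower bounds on the inverse spectral gap and on the duration of the first plateau [9,10], but does not distinguish the two pictures. We prove that, as far as the overlap is concerned, the second one holds.

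### A. Main Results

The results are stated in the rest of this section. Section II derives the plateau equation and its qualitative consequences, Section III estimates the barrier, and Section IV lists what remains open. Two technical constructions are in the appendices.

#### 1. The Model

Let $f(v)=\sum_{p=3}^P\mu_pv^p$ with $\mu_p\ge0$ and $f(1)=1$. The model is *pure* if $f(v)=v^p$. For $x$ on the sphere of radius $\sqrt N$ put $u=x/\sqrt N$, $R(x,x')=u\cdot u'$, and write $u^k$ for $u^{\otimes k}$. With $J$ standard Gaussian,

$$H(x)=\sqrt N\langle J,\phi(x)\rangle,\qquad \phi(x)=(\sqrt{\mu_p}\,u^p)_p .$$

The Gibbs measure is $\pi\propto e^{\beta H}$, and $\xi=\beta^2f$. Our $\beta^2$ is the $\beta^2/2$ of [1].

The Langevin dynamics $X_t$ has generator $-\mathcal L=\Delta+\beta\nabla H\cdot\nabla$ on the sphere and starts from $\pi$. We write $R_t=R(X_0,X_t)$. Probabilities include the disorder, limits of random variables are in probability unless stated otherwise, and "w.h.p." means with probability tending to one.

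Throughout we assume:

**(A)** The derivative of $(1-v)^2f''(v)$ has exactly one zero in $(0,1)$.

This covers all pure models and the $3+4$ model. Define

$$V(q)=\tfrac12\big[\xi(q)+q+\log(1-q)\big].$$

The equation $V'(q)=0$ is the mode-coupling equation $q=(1-q)\xi'(q)$. A positive root $q_d$ first appears at $\beta_d$. By (A), for $\beta>\beta_d$ the roots are $0<q_u<q_1$, and $V$ is concave on $[q_b,1)$, where $q_b\in(q_u,q_1)$ is the larger zero of $V''$. The configurational entropy $\Sigma=-V(q_1)$ vanishes at $\beta_s$.

#### 2. Ergodicity-Restoring Hops

**Theorem 1.** *Let $\beta_d<\beta<\beta_s$. For every $\gamma>0$ there is $K$ such that, for all large $N$, the set of times $t\ge1$ at which*

$$\mathbb P\big(\operatorname{dist}(|R_t|,\{0,q_1\})>\gamma\big)>\gamma$$

*has measure at most $K$ with respect to $dt/t$.*

The relevant range of $\log t$ has length of order $N$, and the exceptional part of it has length of order one.

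**Theorem 2.** *There are deterministic times $\tau_N(\beta)$, nondecreasing in $\beta$, with the following property. Let $\beta_d<\beta'<\beta<\beta''<\beta_s$ and run the dynamics at $\beta$. Then $|R_t|\to q_1$ if $1\ll t\ll\tau_N(\beta')$, and $R_t\to0$ if $t\gg\tau_N(\beta'')$.*

In particular, along any subsequence on which the monotone functions $N^{-1}\log\tau_N$ converge to a finite limit, the transition has width $o(N)$ in $\log t$ for all but countably many $\beta$.

#### 3. Asymptotic Behavior of the Ergodic Time

Let $B_-$ be the supremum of the $b$ for which $|R_{e^{bN}}|\to q_1$, and $B_+$ the infimum of the $b$ for which $R_{e^{bN}}\to0$. Let $\mathcal V$ be the Franz–Parisi free entropy, including replica symmetry breaking; see (2) below. Its barrier is

$$\Delta=V(q_1)-\inf_{0<r<q_1}\mathcal V(r).$$

Put $\epsilon=\beta^2/\beta_d^2-1$, and let $\lambda=\frac12(1-q_d)^3\beta_d^2f'''(q_d)$ be the mode-coupling exponent parameter. We will see that $\frac12\le\lambda<1$, with $\lambda=\frac12$ exactly for pure models.

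**Theorem 3.** *For $\beta_d<\beta<\beta_s$ we have $B_-\ge\Delta$. As $\epsilon\downarrow0$:*

*(i) If the model is not pure, then $B_\pm=\Delta+O(\epsilon^{5/2})$ and*

$$B_\pm=\frac{(q_d\epsilon)^{3/2}}{3\sqrt{1-\lambda}}\left(1+\sqrt{\frac{\lambda}{2\lambda-1}}\right)+O(\epsilon^2).\tag{1}$$

*(ii) If the model is pure, then $c\,\epsilon^{5/4}\le B_-\le B_+\le\beta(\beta-\beta_d)$ for some $c=c(p)>0$.*

The replica-symmetric estimate $V(q_1)-V(q_u)$ is (1) with the bracket replaced by $2$. It thus has the wrong amplitude in every non-pure model, and the wrong exponent in the pure model studied in [1].

Even with replica symmetry breaking, the Franz–Parisi barrier is not the dynamical barrier in general.

**Theorem 4.** *There are absolute constants $\beta_0,c>0$ such that, in every pure model and for $\beta_0\le\beta<\beta_s$,*

$$B_-\ \ge\ \beta^2-11\beta\ >\ \beta^2-c\,\beta\sqrt{\log\log\beta}\ \ge\ \Delta .$$

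This range of temperatures is nonempty for all large $p$, since $\beta_s\sim\sqrt{\log p}$.

## II. Analysis of the Plateau Equation

### A. The planted model

We use planting as in [10]. Write $s=\beta^2$, draw $x$ uniformly, and set

$$Y_s=s\sqrt N\phi(x)+Z_s,\qquad J=Y_s/\beta,$$

with $Z$ a standard Brownian motion. Given the path of $Y$ up to $s$, the law of $x$ is $\pi$. From now on $\mathbb E$ refers to this planted law, and $X_0=x$.

Let $\Lambda(dz)=e^{\beta H(z)-Ns/2}\sigma(dz)$, where $\sigma$ is the uniform probability measure, and let $|\Lambda|$ be its mass. Apply the Crisanti–Sommers formula [11] to each slice $R(x,\cdot)=r$, as in [10, Sec. 3]. For every interval $I$ this gives

$$N^{-1}\log\Lambda\{R(x,\cdot)\in I\}\to\sup_I\mathcal V$$

in $L^1$, with fixed deviations exponentially unlikely. The function $\mathcal V$ is continuous on $(-1,1)$ and equals

$$\mathcal V(r)=\xi(r)-\frac{\xi(1)}2+\frac12\log(1-r^2)+\frac12\inf_\psi\left\{\xi'(r^2)\psi(r^2)+\int_{r^2}^1\Big(\xi''\psi+\frac1\psi-\frac1{1-v}\Big)dv\right\}.\tag{2}$$

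Here $\psi$ ranges over concave nonincreasing functions equal to $1-v$ near $1$. The formula also holds when a linear term is added to $\xi$.

We also use the standard bounds on derivatives [15, Prop. 1.6]: w.h.p. $H$ is $C\sqrt N$-Lipschitz on the ball, and the supremum of its Hessian norm has bounded moments.

**Lemma 1.** *We have $\mathcal V(r)\le V(|r|)$, and $\mathcal V(q_1)=V(q_1)$ for $\beta>\beta_d$. For $\beta<\beta_s$ we have $|\Lambda|\to1$, and the total variation distance between the planted and original laws tends to zero.*

*Proof.* The trial function $\psi=1-\max(v,|r|)$ gives the inequality.

The functional in (2) is convex in $-\psi'$, with gradient proportional to $\xi'(v)-\int_{r^2}^v\psi^{-2}$. Take $r=q_1$ and the same trial function. For $v\ge q_1$ the gradient equals $2V'(v)\le0$. For $v\le q_1$ its derivative is at most $2V''(q_1)\le0$, so it is nonnegative. Hence the trial function is optimal.

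For $\beta<\beta_s$ we have $V<0$ on $(0,1)$, so $\Lambda\{|R|\ge\gamma\}\to0$. Since $p\ge3$, for small $\gamma$

$$\mathbb E\Lambda\{|R|\le\gamma\}=\int_{|R|\le\gamma}e^{N\xi(R)}d\sigma\to1 .$$

The planted law has density $|\Lambda|$ with respect to the original one. Therefore the nonnegative variable $|\Lambda|\min(|\Lambda|,3)-2|\Lambda|+1$ has mean $o(1)$ under the original law, which gives $|\Lambda|\to1$ in $L^1$. ∎

### B. The order parameter and its meaning

The resolvent $\mathsf G=(1+t\mathcal L)^{-1}$ runs the dynamics for an exponential time of mean $t$. Define

$$F_k=\mathsf Gu^k,\qquad c_k(s,t)=\mathbb E\langle u^k,F_k\rangle,\qquad D_k(t)=t\,\mathbb E|\nabla F_k|^2=-t\,\partial_tc_k .$$

By the spectral theorem, $c_k$ and $\mathbb ER_t^k$ decrease in $t$, and

$$0\le c_k-\mathbb ER_t^k\le CD_k,\qquad\int_0^\infty D_k\,\frac{dt}t\le1.\tag{3}$$

We also have the variational formula

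$$c_k(s,t)=\sup_A\ \mathbb E\big[2\langle u^k,A\rangle-|A|^2-t|\nabla A|^2\big],\tag{4}$$

where $A$ is any function of $x$ and of the path of $Y$ up to $s$. This class grows with $s$, so $c_k$ is nondecreasing in $s$.

Call a sequence $t=t_N\to\infty$ *flat* if $D_k(t)\to0$ for every $k$. By (3), any sequence of subsets of $[1,\infty)$ whose logarithmic measure diverges contains a flat sequence.

Call a uniformly bounded tensor $A(x,Y)$ *slow* if $t\,\mathbb E|\nabla A|^2\to0$. Products and Lipschitz functions of slow tensors are slow. Along a flat sequence each $F_k$ is slow, and for every slow $A$

$$\mathbb E\langle u^k-F_k,A\rangle=t\,\mathbb E\langle\nabla F_k,\nabla A\rangle\to0.\tag{5}$$

Let $x^0=x$, draw $x^1,x^2,\dots$ independently from $\mathsf G(x,\cdot)$, and put $R_{ab}=R(x^a,x^b)$. We pass to subsequences on which this array converges in law.

### C. The plateau equation

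**Proposition 2.** *For any $s>0$, along a flat sequence, the limiting array satisfies $|R_{ab}|=q$ for all $a\ne b$, where the random variable $q$ solves $V'(q)=0$. Moreover $|R_t|\to q$ and $(\langle u^2,F_2\rangle,|F_2|^2)\to(q^2,q^2)$ in law.*

No upper bound on $t$ is required.

*Proof. Step 1: exchangeability.* Consider a monomial in the overlaps, of degree $k$ in $x^0$. Its conditional expectation given $(x,Y)$ is $\langle u^k,A\rangle$, where $A$ is a contraction of tensors $F_j$ and hence slow. By (5) we may replace $u^k$ by $F_k$, which replaces $x^0$ by a fresh replica. The limiting array is therefore exchangeable, index $0$ included.

*Step 2: integration by parts.* Differentiating $(1+t\mathcal L)F_k=u^k$ in a coordinate of $Y_s$ gives

$$\partial_\alpha F_k=\sqrt N\,t\,\mathsf G[\nabla\phi_\alpha\cdot\nabla F_k].$$

Fix $p$ with $\mu_p>0$, and let $Z^{(p)}$ be the degree-$p$ part of $Z_s$. Let $K(x)$ be a linear map from $p$-tensors to $k$-tensors. Gaussian integration by parts at fixed $x$, followed by self-adjointness of $\mathsf G$ at fixed $Y$, gives

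$$N^{-1/2}\,\mathbb E\langle KZ^{(p)},F_k\rangle=s\sqrt{\mu_p}\;t\,\mathbb E\langle(\mathsf GK)\nabla u^p,\nabla F_k\rangle .$$

Put $\Theta=(\mathsf GK)u^p$. With brackets denoting contraction, we use the two choices

$$K_1T=\langle T,u^p\rangle u^k,\qquad\Theta_1=F_{p+k}[u^p],$$

$$K_2T=T^{\rm sym}[u^{p-1}]\otimes u^{k-1},\qquad\Theta_2=u\otimes F_{p+k-2}[u^{p-1}].$$

In both cases $(\mathsf GK)\nabla u^p$ differs from $\nabla\Theta$ only by the term in which the gradient falls on some $F_j$. That term has norm at most $|\nabla F_j|$, so it contributes $O(\sqrt{D_jD_k})\to0$. Since $t\mathcal LF_k=u^k-F_k$, we obtain

$$N^{-1/2}\,\mathbb E\langle KZ^{(p)},F_k\rangle=s\sqrt{\mu_p}\;\mathbb E\langle\Theta,u^k-F_k\rangle+o(1).\tag{6}$$

*Step 3: all overlaps coincide.* For $K_1$ the left side of (6) is $O(N^{-1/2})$, because $\langle Z^{(p)},u^p\rangle$ has variance $s$. Taking $k=p$, the limiting array obeys

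$$\mathbb E\big[R_{01}^p(R_{01}^p-R_{12}^p)\big]=0,$$

a dynamical analogue of a Ghirlanda–Guerra identity [12]. By exchangeability $\mathbb E(R_{01}^p-R_{12}^p)^2=0$, so all the $R_{ab}^p$ are equal.

If $f$ has an odd term, the $R_{ab}$ share a value $q$, which is nonnegative because the array is positive semidefinite.

If $f$ is even, then $|R_{ab}|=q$. In the Dovbysh–Sudakov representation [12], $R_{ab}=v_a\cdot v_b$ with the $v_a$ sampled from a random measure on a Hilbert space. Then $|v\cdot v'|=q$ on the whole support, including when $v=v'$. The support is thus contained in $\{\pm v\}$, and $R_{ab}=\varsigma_a\varsigma_bq$ for some signs $\varsigma_a$.

*Step 4: the equation.* We have

$$\mathbb E\langle\mathcal Lu^k,F_k\rangle=t^{-1}\mathbb E\langle u^k,u^k-F_k\rangle\to0 .$$

We compute the two parts of $\mathcal L$. On the sphere, $-\Delta R^k=kR^k+O(1/N)$. The planted part of $H$ has no tangential gradient at $x$. The noise part gives

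$$\mathbb E\langle\beta\nabla H\cdot\nabla u^k,F_k\rangle=k\sum_pp\sqrt{\mu_p}\,N^{-1/2}\,\mathbb E\langle K_2Z^{(p)},F_k\rangle+O(N^{-1/2}),$$

where the error comes from the radial component. By (6), the limiting array satisfies

$$\mathbb ER_{01}^k=\mathbb E\Big[\xi'(R_{01})\big(R_{01}^{k-1}-R_{02}R_{12}^{k-1}\big)\Big].$$

For even $k$ the signs cancel, leaving

$$\mathbb E\big[q^{k-1}\big(q-(1-q)\xi'(q)\big)\big]=0 .$$

Even polynomials are dense in $C[0,1]$, so $V'(q)=0$ almost surely. The remaining claims follow by comparing moments, using (3) for $R_t$. ∎

We record three consequences for $\beta>\beta_d$.

First, monotonicity in $t$ gives

$$\limsup c_k(s,t)\le q_1^k\qquad\text{whenever }t\to\infty.\tag{7}$$

Second, if $|R_t|\to q_1$ along some sequence, the same holds along every earlier diverging sequence. Indeed $\mathbb ER_t^2$ and $\mathbb ER_t^4$ are squeezed between (7) and their later values.

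Third, let $\chi_0=(1-|F_2|/q_u)_+$. Along a flat sequence $\chi_0|F_2|\to0$. Applying (5) to $\chi_0A$ gives

$$\mathbb E\chi_0\to\mathbb P(q=0),\qquad\mathbb E\big[\chi_0\langle u^2,A\rangle\big]\to0\quad\text{for every slow }A.\tag{8}$$

### D. The caged phase

From now on $\beta_d<\beta<\beta_s$. Let $k_t$ be the transition density with respect to $\pi$, and let $t_1\in[N^3,N^4]$ be flat.

**Lemma 3.** *We have $|R_{t_1}|\to q_1$ and $N^{-1}\log k_{t_1}(X_0,X_{t_1})\to\Sigma$.*

Thus the information that a caged trajectory keeps about its starting point is the configurational entropy.

*Proof.* Consider the probability measure

$$\mu_x(dz)\propto e^{-KN(q_b-R(x,z))_+}\,\pi(dz),$$

and let $A(x)$ be the mean of $(z/\sqrt N)^{\otimes2}$ under it. For large $K$, the maximum of $V(|r|)-K(q_b-r)$ over $r\le q_b$ is $V(q_b)<V(q_1)$. By Lemma 1, $\mu_x\{R<q_b\}\le e^{-cN}$ with probability at least $1-e^{-cN}$.

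Since $|\nabla A|\le2K\sqrt N\,\mu_x\{R<q_b\}$, the tensor $A$ is slow at time $t_1$. Also $\langle u^2,A\rangle\ge q_b^2-o(1)$. By (8), $q\in\{q_u,q_1\}$ almost surely.

Let $\iota=N^{-1}\log k_{t_1}(X_0,X_{t_1})$. For any set $\mathcal S$,

$$\mathbb P(\iota\le a,\ X_{t_1}\in\mathcal S\mid x,Y)\le e^{aN}\pi(\mathcal S).$$

Hence $\mathbb E\iota_-\le1/N$, and Lemma 1 gives $\iota\ge-V(|R_{t_1}|)-o(1)$ w.h.p. Appendix A shows that $\mathbb E\iota\le\Sigma+o(1)$. Since $-V(q_u)>\Sigma$, both claims follow. ∎

By Lemma 3, given $(x,Y)$,

$$\operatorname{Law}(X_{t_1})\le e^{N(\Sigma+o(1))}\pi+(\text{a measure of mass }o(1)).\tag{9}$$

By stationarity of $\pi$, the same bound holds at all later times.

### E. The activated phase

*Proof of Theorem 1.* Along a flat sequence with $t\le t_1$ we have $q=q_1$, by Lemma 3. Along a flat sequence with $t\ge t_1$, the value $q_u$ is excluded by (9) and Lemma 1, because $V(q_u)+\Sigma<0$. Hence $q\in\{0,q_1\}$ along every flat sequence.

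If the theorem failed, the exceptional sets would have diverging logarithmic measure along a subsequence. They would then contain a flat sequence, a contradiction. ∎

*Proof of Theorem 2.* Let $\tau_N(\beta)$ be the first $t$ at which $c_2(\beta^2,t)\le q_d^2/2$. It is nondecreasing in $\beta$ by (4). We first prove an amplification statement.

*Claim. Suppose $s'<s$ and $c_2(s',T_N)\ge\theta>0$. Then $q=q_1$ at parameter $s$, along every flat sequence $t\ll T_N$.*

Let $F'$ be the tensor $F_2$ at $(s',T_N)$, and put $A=\mathbb E[F'\mid x,Y_s]$. The law of $Y_{s'}$ given $(x,Y_s)$ does not depend on $x$. Hence $\mathbb E|\nabla A|^2\le1/T_N$, and $A$ is slow at time $t$.

Given $x$, the normalized noises at $s'$ and $s$ are Gaussian with correlation $\rho=\sqrt{s'/s}$. Reverse hypercontractivity [13] states that nonnegative functions of two such vectors satisfy $\mathbb E[h\chi]\ge\|h\|_{1-\rho}\|\chi\|_{1-\rho}$. Apply it to $h=\langle u^2,F'\rangle$ and $\chi_0$. Both take values in $[0,1]$, and by rotation invariance their conditional means do not depend on $x$. We get

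$$\mathbb E\big[\chi_0\langle u^2,A\rangle\big]\ge(\theta\,\mathbb E\chi_0)^{1/(1-\rho)} .$$

By (8), $\mathbb P(q=0)=0$, which proves the claim.

If $1\ll t\ll\tau_N(\beta')$, apply the claim at a flat time between $t$ and $\sqrt{t\,\tau_N(\beta')}$. This gives $|R_t|\to q_1$.

Suppose instead that $t\gg\tau_N(\beta'')$ and $R_t\not\to0$. By (3), $c_2(\beta^2,t)\ge\theta$ along a subsequence. The claim, applied at $\beta''$, gives $c_2\to q_1(\beta'')^2>q_d^2/2$ at a flat time beyond $\tau_N(\beta'')$. This contradicts the definition of $\tau_N$. ∎

## III. The Barrier

By Section II, decorrelation follows as soon as the system fails to remain in its state. This reduces the computation of the ergodic time to an escape problem, which is local close to $T_d$ in non-pure models.

### A. Cuts

**Lemma 4.** *Let $\chi$ be a Lipschitz function on the sphere, depending on $(x,Y)$. Suppose that w.h.p. it vanishes where $|R(x,\cdot)|$ lies in a fixed neighborhood of $q_1$, equals one where $|R(x,\cdot)|$ lies in a fixed neighborhood of $0$, and satisfies $\int|\nabla\chi|^2d\pi\le e^{-N(\Sigma+b)}$. Then $B_-\ge b$.*

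*Proof.* For the stationary process,

$$\mathbb E_\pi\big(\chi(X_t)-\chi(X_0)\big)^2\le2t\int|\nabla\chi|^2d\pi .$$

By Lemma 3 and (9), for $t\ge t_1$ we have $\mathbb P(\chi(X_t)=1)\le o(1)+2te^{-N(b-o(1))}$. For $b'<b$, this forces $q=q_1$ at flat times $t\le e^{b'N}$. ∎

Take $\chi$ to be a function of $|R(x,\cdot)|$ that varies only in a thin window near $r$. Since $\mathcal V(-r)\le\mathcal V(r)$ for $r>0$, we obtain $B_-\ge\Delta$.

### B. Escape paths

For $v\in(0,1)$ define

$$\varphi(v)=\min\{1-v,\ \xi''(v)^{-1/2}\}.$$

Put $\omega=v/(1-v)-\xi'(v)$ if $v\ge q_1$, and $\omega=0$ otherwise. With $\xi_\omega(w)=\xi(w)+\omega w$, set

$$r(v)^2=v-\varphi(v)^2\xi_\omega'(v),$$

$$W(v)=\xi_\omega(r)-\frac{\xi_\omega(1)}2+\varphi(v)\xi_\omega'(v)+\frac12\log(1-v)+\int_v^1\xi''\Big(\varphi-\frac{\varphi^2}{2(1-w)}\Big)dw .$$

Finally let $M(v)=\max_{w\ge q_b}[V(w)+\omega w/2]$ and $\Phi=M-W$. For $v\ge q_1$, substitution gives $r=v$ and $\Phi=0$. For $v\le q_1$ we have $\Phi=V(q_1)-W$.

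We add a side observation $U=\omega x+\sqrt\omega\,g_0$, with $g_0$ standard Gaussian. Given $(Y,U)$, the law $\pi_\omega$ of $x$ is proportional to

$$\Lambda_\omega(dz)=e^{U\cdot z-N\omega/2}\Lambda(dz).$$

Distances in this subsection are divided by $\sqrt N$. Appendix B constructs a chain of ensembles with free entropies $W(v)$, in the following sense.

**Lemma 5.** *Fix $v_*\in(0,q_1)$. For small $\eta>0$ there are values $1-2\eta=v^1>\dots>v^L=v_*$ and random points $z_1,\dots,z_L$ such that w.h.p. $\|z_1-x\|\le3\sqrt\eta$ and $\|z_{i+1}-z_i\|\le\sqrt\eta$. Let $\mathcal N_i$ be the cap of radius $3\sqrt\eta$ around $z_i$. There are events $\mathcal E_i$, holding w.h.p., such that for $\omega=\omega(v^i)$ and every set $\mathcal S$ determined by $(x,Y,U)$,*

$$\mathbb P(\mathcal E_i,\ \mathcal N_i\subset\mathcal S\mid x,Y,U)\le e^{-N(W(v^i)-C\sqrt\eta)}\,\Lambda_\omega(\mathcal S).$$

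*The constant $C$ does not depend on $\eta$.*

**Proposition 6.** *If $\Phi(v_*)<0$, then $B_+\le\max_{[v_*,q_1]}\Phi$.*

*Proof.* Take $b$ above this maximum and a flat $t\in[e^{bN}/N,e^{bN}]$. It suffices to show that $q=0$. Suppose that $\mathbb P(q=q_1)>0$ along a subsequence, and write $F=F_2$, so that $\mathbb E|\nabla F|^2\le1/t$. We show that $F$ is nearly constant along the chain, and then that its level set is too small to contain the last ensemble.

*Step 1: where $F$ varies.* Let $\bar F(z)$ be the uniform average of $F$ over the cap of radius $\eta^{1/4}$ around $z$. Let $\mathcal B$ be the set of $z$ such that $|\bar F(z')-F(z)|>1/N$ for some $z'$ within $10\sqrt\eta$ of $z$.

Enlarging the radius of the cap by $10\sqrt\eta$ multiplies its volume by at most $e^{C\eta^{1/4}N}$. On the event that $H$ is $C\sqrt N$-Lipschitz, the density of $\pi$ varies by at most such a factor on the enlarged cap. Integrating $\nabla F$ along geodesics from $z$ gives, on this event,

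$$\pi(\mathcal B)\le e^{C\eta^{1/4}N}\int|\nabla F|^2d\pi .$$

Set $\mathcal B=\emptyset$ off the event. Then $\mathbb E\pi(\mathcal B)\le e^{N(C\eta^{1/4}-b)}$, and in particular $x\notin\mathcal B$ w.h.p.

Let $\mathcal C(x)=\{z:|\bar F(z)-F(x)|\le2L/N\}$. If $\mathcal N_i$ contains a point outside $\mathcal B$, then on $\mathcal N_{i+1}$ the function $\bar F$ is within $2/N$ of its value at that point. By induction, w.h.p.

$$\text{either }\ \mathcal N_i\subset\mathcal B\cap\mathcal C(x)\ \text{ for some }i,\qquad\text{or }\ \mathcal N_L\subset\mathcal C(x).\tag{10}$$

*Step 2: level sets are small.* Fix $a\in(q_b,q_1)$. For each $i$, let $\mathcal G_i$ be the set of $x$ such that

$$|F(x)|\ge a,\qquad\langle u^2,F(x)\rangle\ge a|F(x)|,\qquad\Lambda_\omega\{|R(x,\cdot)|\ge q_b\}\le e^{N(M(v^i)+\eta)} .$$

The last condition holds w.h.p., by the inequality of Lemma 1 for $\xi_\omega$. By Proposition 2, $x\in\bigcap_i\mathcal G_i$ with probability bounded away from zero.

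Fix $z$ and consider $\mathcal K=\{x\in\mathcal G_i:z\in\mathcal C(x)\}$. All its points satisfy $\langle u^2,e\rangle\ge a-o(1)$ for the same unit tensor $e=\bar F(z)/|\bar F(z)|$. Two independent samples from $\pi_\omega(\cdot\mid\mathcal K)$ therefore have mean squared overlap at least $a^2-o(1)$. They have $|R|\ge q_b$ with probability at least $a^2-q_b^2-o(1)$. The last condition in $\mathcal G_i$ then gives

$$\Lambda_\omega(\mathcal K)\le Ce^{N(M(v^i)+\eta)} .$$

*Step 3: conclusion.* Let $\mathcal S$ be determined by $Y$. Since $\pi_\omega\propto\Lambda_\omega$, exchanging the integrations over $x$ and $z$ gives

$$\mathbb E\big[1_{\mathcal G_i}(x)\,\Lambda_\omega(\mathcal S\cap\mathcal C(x))\big]\le Ce^{N(M(v^i)+\eta)}\,\mathbb E\pi_\omega(\mathcal S).$$

Moreover $\mathbb E\pi_\omega(\mathcal S)=\mathbb E\pi(\mathcal S)$. By Lemma 5,

$$\mathbb P\big(x\in\mathcal G_i,\ \mathcal N_i\subset\mathcal S\cap\mathcal C(x)\big)\le o(1)+e^{N(\Phi(v^i)+C\sqrt\eta)}\,\mathbb E\pi(\mathcal S).$$

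For small $\eta$ this tends to zero when $\mathcal S=\mathcal B$, for each $i$. It also tends to zero when $i=L$ and $\mathcal S$ is the whole sphere. This contradicts (10). ∎

### C. Expansion close to $T_d$

*Proof of Theorem 3.* For $v\le q_1$ we have $2rr'=1-\varphi^2\xi''-2\varphi\varphi'\xi'>0$, so $r$ may serve as the variable. At each $v$, either $\varphi=1-v$ or $\varphi^2\xi''=1$. Differentiating $W$ therefore gives

$$\Phi=\int_r^{q_1}\Psi\,dr,\qquad\Psi=\xi'(r)-\frac r{\varphi(v)} .\tag{11}$$

At $\beta_d$ write $q=q_d$, $a=1-q$ and $y=\xi''^{-1/2}$. Then

$$\xi'(q)=q/a,\qquad y(q)=a,\qquad y'(q)=-\lambda .$$

Condition (A) gives $\lambda<1$. For the lower bound, give $n=p-1$ the probability weights proportional to $p\mu_pq^{p-1}$. Then $\langle n\rangle=1/a$ and $2\lambda=\frac aq\big(\langle n^2\rangle/\langle n\rangle-1\big)$. Hence $2\lambda\ge1$, with equality exactly when the model is pure.

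*Comparison with the potential.* Let $v$ be slightly below $q_b$. In (2), take $r=r(v)$ and $\psi(w)=\varphi(\max(w,v))$. The value obtained is exactly $W(v)$, but this $\psi$ need not be concave. Replace $y$ on $[v,q_b]$ by its chord. The slopes are now $0$, approximately $-\lambda$, and $-1$, so the new $\psi$ is admissible. The integrand changes by $\xi''(\psi-y)^2/\psi=O((q_b-v)^4)$. Therefore

$$\Delta\ge\Phi(v)-C(q_b-v)^5 .\tag{12}$$

*The two branches.* Put $\rho=r-q_d$. The expansions below have errors $O(|\rho|^3+\epsilon|\rho|+\epsilon^2)$, and the branches meet at $\rho=O(\epsilon)$.

For $v\ge q_b$ we have $r^2=v^2-2(1-v)^2V'(v)$. Substituting in (11),

$$\Psi\simeq\frac{q\epsilon}{2a}-\frac{1-\lambda}{2a^3}\rho^2 .$$

For $v\le q_b$ near $q_d$, the function $r(v)$ does not depend on $\beta$, and $rr'=-\xi'yy'$. At the critical point this gives $r'=\lambda$ and $qr''=\lambda(1-\lambda)/a-qy''$. Hence

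$$\Psi=\partial_v\Psi=0,\qquad\partial_v^2\Psi=-\frac{\lambda(1-\lambda)(2\lambda-1)}{a^3},\qquad\partial_\epsilon\Psi=\frac q{2a},$$

and so

$$\Psi\simeq\frac{q\epsilon}{2a}-\frac{2\lambda-1}{\lambda}\,\frac{1-\lambda}{2a^3}\rho^2 .$$

*Non-pure models.* To leading order, the zeros of $\Psi$ are at $\rho_+$ and $-\rho_-$, where

$$\rho_+=a\sqrt{\frac{q\epsilon}{1-\lambda}},\qquad\rho_-=\rho_+\sqrt{\frac\lambda{2\lambda-1}} .$$

The function $\Phi$ is negative at $\rho=-C\sqrt\epsilon$ for large $C$. Its maximum up to that point is

$$\frac23\cdot\frac{q\epsilon}{2a}(\rho_++\rho_-)+O(\epsilon^2),$$

which is (1). Proposition 6, the bound $B_-\ge\Delta$ and (12) prove (i).

*Pure models.* With $\theta=r^2/v$, equation (11) becomes

$$\Psi=\xi'(r)\Big[1-\big(\beta^2p\,\theta^{p-2}(1-\theta)\big)^{-1/2}\Big]\le\xi'(r)\,(1-\beta_d/\beta).$$

Equality holds exactly when $\theta=q_d$, that is, when $\varphi^2\xi''=1$. At $\beta_d$ we thus have $\Psi\le0$, strictly so for small $v$. By continuity $\Phi(v_*)<0$ for a fixed small $v_*$ and all small $\epsilon$. Proposition 6 gives $B_+\le\beta(\beta-\beta_d)$.

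Equality does hold just below $q_b$. With $v=q_b-\delta$, (12) therefore gives

$$\Delta\ge c\epsilon\delta-C\delta^5-C\epsilon^{3/2}.$$

Taking $\delta$ to be a small multiple of $\epsilon^{1/4}$ proves (ii). ∎

### D. Pure models at large $p$

A slice of fixed overlap is dominated by rare favorable spots. These spots do not percolate, so a cut can bend around them.

*Proof of Theorem 4.* The equation for $q_1$ and the bound $q_1^{p-2}\ge1/e$ give $1\le\beta^2p(1-q_1)\le e$. Hence, uniformly in $p$,

$$V(q_1)=\tfrac12(\beta^2-\log p)+O(\log\beta).\tag{13}$$

In particular $\beta<\beta_s$ forces $\beta^2\le2\log p$ once $\beta$ is large.

*The Franz–Parisi barrier.* Let $0<r<q_1$ and $\ell=p(1-r^2)$. The braces in (2) are nonnegative. If $\ell\le\frac12\log\beta$, then $r^p\ge\beta^{-1/2}$, and so

$$\mathcal V(r)+\tfrac12(\beta^2+\log p)\ge\beta^{3/2}-\log\beta .$$

Otherwise put $m=p\,\psi(1-1/p)$. By concavity, $\psi\ge m(1-v)$ above $1-1/p$ and $\psi\le m(1-v)$ below it. Therefore

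$$\mathcal V(r)+\tfrac12(\beta^2+\log p)\ge\tfrac12\inf_{m>0}\Big(c\beta^2m+\frac{\log\ell}m\Big)\ge c'\beta\sqrt{\log\log\beta}.$$

With (13), this gives the upper bound on $\Delta$.

*Absence of percolation.* We use the binary-tree renormalization of [19]. Write $H=H_0+N\beta R(x,\cdot)^p$, and measure distances by $d=\sqrt p\,|u-u'|$. The covariance of $H_0$ is at most $Ne^{-d^2/2}$ for $d\le\sqrt p$. By the Sudakov–Fernique inequality, its supremum over a unit ball has mean at most $N$.

Let $L_j=20^j$, and let $L=L_k$ be the first of these with $L^2\ge2\log\beta$. Then $10L\le\sqrt p$. Fix maximal $L_j$-separated nets. Say that $z$ is *crossed at level $j$* if a path in $\{H_0\ge8N\}$ joins distance $L_j$ from $z$ to distance $4L_j$.

Such a path meets the spheres of radii $2L_j$ and $3L_j$. Nearest points of the $L_{j-1}$-net to these two meeting points are crossed at level $j-1$. They are at least $18L_{j-1}$ apart, and there are at most $123^N$ choices for each.

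A crossing of $x$ at level $k$ thus produces one of at most $123^{2^{k+1}N}$ binary trees. Each of its $2^k$ leaves has a point with $H_0\ge8N$ within distance one. Leaves that split at level $j$ are at least $10L_{j-1}$ apart. The sum of $H_0$ over points chosen in these unit balls therefore has variance at most $2\cdot2^kN$.

By the Borell–TIS inequality, each tree has probability at most $e^{-49\cdot2^kN/4}$. Since $49/4>2\log123$, w.h.p. neither $x$ nor $-x$ is crossed at level $k$.

*The cut.* Let $\mathcal O$ be the set of points whose distance from $\{x,-x\}$ lies in $(L,4L)$ and where $H_0<9N$. Let $\chi(z)$ be the least Riemannian length spent in $\mathcal O$ by a path from the two $L$-balls to $z$, truncated at one. Every crossing of an annulus meets $\{H_0<8N\}$, so by the Lipschitz bound $\chi=1$ outside the $4L$-balls. Also $|\nabla\chi|\le1_{\mathcal O}$ almost everywhere.

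On $\mathcal O$ we have $H\le10N$. Hence

$$N^{-1}\log\pi(\mathcal O)\le10\beta-\tfrac12\beta^2+\tfrac12\log(16L^2/p)+o(1).$$

Lemma 4 and (13) give $B_-\ge\beta^2-10\beta-O(\log\beta)$. ∎

## IV. Concluding Perspectives

The mode-coupling equation for the plateau is usually derived at times of order one. Proposition 2 shows that it also governs exponential times, and this is what forbids gradual activated relaxation. It then allows the ergodic time to be estimated without following the trajectory to its destination.

The Franz–Parisi barrier is always a lower bound on the dynamical one under (A). It is asymptotically exact at $T_d$ in non-pure models, and strictly too small in pure models at large $p$ and $\beta$.

Several questions are not settled here:

- The exponent of the pure model is only located in $[1,5/4]$.
- Our ergodic time is defined by the overlap. We do not prove that it equals the mixing time in total variation, or that $N^{-1}\log\tau_N$ converges at every temperature.
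- The finite-time rate $\mathcal A$ of [1] remains to be computed rigorously.

## Appendix A: The Information Kept by a Trajectory

Let $\mathcal I(t)=\mathbb E\log k_t(X_0,X_t)$, which decreases in $t$. We prove that $\mathcal I(t)\le N(\Sigma+o(1))$ for $t\ge2N^2$. The argument follows the Maxwell construction of coding theory [17], with Proposition 2 controlling the estimation error.

*Choice of a time.* Let $\kappa$ bound the spherical Hessian of $\beta H$. Wang's log-Harnack inequality [18] gives, for $t\ge1$ and geodesic distance $d$,

$$\mathrm{KL}\big(P_t(x,\cdot)\,\|\,P_t(x',\cdot)\big)\le(1+\kappa)\,d(x,x')^2 .\tag{A1}$$

Thus $\mathcal I(1)\le CN$. By de Bruijn's identity and the symmetry of $k_t$, we have $-\mathcal I'(t)=\mathbb E|\nabla_x\log k_t|^2$. So there is $t_0\in[N^2,2N^2]$ at which this quantity is at most $C/N$. Put $z=X_{t_0}$.

*Estimation from $z$.* Continue the observation $Y$ beyond $s$. For $s'\ge s$ set

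$$\hat\phi=\mathbb E[\phi(x)\mid z,Y_{\le s'}],\qquad\mathsf m(s')=\mathbb E|\hat\phi|^2 .$$

Use in (4) the test function $A=\int\hat\phi\,k_{t_0}(x,z)\,\pi(dz)$. It satisfies

$$\mathbb E\langle\phi,A\rangle=\mathsf m,\qquad\mathbb E|A|^2\le\mathsf m,\qquad\mathbb E|\nabla A|^2\le C/N .$$

Taking $t=\sqrt N$ in (4) and (7), degree by degree, gives $\limsup\mathsf m(s')\le f(q_1(s'))$.

*Integration.* Directly, $I(x;Y_{s'})=Ns'/2-\mathbb E\log|\Lambda_{s'}|$. The I–MMSE relation [17] gives

$$I(x;Y_{\le S}\mid z,Y_{\le s})=\frac N2\int_s^S(1-\mathsf m)\,ds' .$$

By the chain rule,

$$\mathcal I(t_0)=\frac N2\int_s^S\mathsf m\,ds'-\mathbb E\log|\Lambda_S|+\mathbb E\log|\Lambda_s|+I(x;z\mid Y_{\le S}).$$

Lemma 1 gives $\mathbb E\log|\Lambda_s|=o(N)$ and $\mathbb E\log|\Lambda_S|\ge N\,V(q_1)|_S-o(N)$. Since $\frac d{ds}V(q_1)=\frac12f(q_1)$, the first three terms sum to at most $N(\Sigma+o(1))$.

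*The remainder.* Let $\tilde x$ be an independent posterior sample given $Y_S$. The quantity $\mathbb Ef(R(x,\tilde x))$ increases with $S$, and its integral over $[0,S]$ is $2N^{-1}\mathbb E\log|\Lambda_S|$. Also $2V(q_1)|_S/S\to1$. Hence $|R(x,\tilde x)|\to1$ as $N\to\infty$ and then $S\to\infty$.

The remainder is at most the mean relative entropy of $P_{t_0}(x,\cdot)$ with respect to $\frac12P_{t_0}(\tilde x,\cdot)+\frac12P_{t_0}(-\tilde x,\cdot)$. By (A1), this is at most

$$\log2+CN\,\mathbb E\big[(1+\kappa)(1-|R(x,\tilde x)|)\big].$$

Divide by $N$, then let $N\to\infty$ and $S\to\infty$. ∎

## Appendix B: Construction of the Escape Ensembles

We prove Lemma 5. The construction is the two-stage message passing of [14,15], which builds on [16]. Noise is injected as in sampling by stochastic localization [20].

*State evolution.* Write $\beta H=H_1+N\xi(R(x,\cdot))$, so that $H_1$ is Gaussian with covariance $N\xi$. Let each $m_j$ be a fixed linear combination of $x$, of independent standard Gaussian vectors, and of earlier vectors $h_i$, the latter with coefficients $c_{ji}$. Set

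$$h_j=\nabla H_1(m_j)+\sqrt\omega\,g_0-\sum_{i<j}c_{ji}\,\xi''\big((m_i,m_j)\big)\,m_i .$$

Here the gradient is Euclidean, and $(a,b)$ denotes the limit of $a\cdot b/N$.

State evolution [14, Prop. 3.1; 15, Prop. 2.2 and Thm. 2] states that these limits exist, that

$$(h_i,h_j)=\xi_\omega'\big((m_i,m_j)\big),$$

and that $h_j-\sqrt\omega\,g_0$ is asymptotically orthogonal to $x$ and to the Gaussian vectors.

Apply this to the extra iterate $\theta m_j$. With $Q_i=(m_i,m_j)$, it gives

$$(m_j,\nabla H_1(\theta m_j))=\sum_ic_{ji}\,\partial_\theta\big[\theta\,\xi'(\theta Q_i)\big].$$

Integrating this polynomial over $\theta\in[0,1]$,

$$N^{-1}\big[H_1(m_j)+\sqrt\omega\,g_0\cdot m_j\big]\to(m_j,h_j).\tag{B1}$$

*The iteration.* Fix $v\in[v_*,1-2\eta]$. Start from $m_{-K}=rx+\sqrt{v-r^2}\,g$, and put

$$m_{j+1}=rx+\varphi(v)h_j\qquad(j<0).$$

All these vectors have $(m_j,m_j)=v$. The overlap of consecutive ones starts at $r^2$ and evolves by $c\mapsto r^2+\varphi(v)^2\xi_\omega'(c)$. This map is increasing and strictly convex, and it fixes $v$ with slope at most one. So the overlap increases to $v$, uniformly in $v$ by Dini's theorem. In particular $m_0-m_{-1}$ vanishes as $K\to\infty$.

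Next let $\delta=(1-\eta-v)/n$ and $v_j=v+j\delta$. Put $m_1=m_0+b_0g_1$ with $b_0^2=\delta$. For $1\le j<n$ put

$$m_{j+1}=m_j+\varphi(v_j)(h_j-h_{j-1})+b_jg_{j+1},$$

$$b_j^2=\delta-\varphi(v_j)^2\big[\xi'(v_j)-\xi'(v_{j-1})\big]\ge0 .$$

In the limit $K\to\infty$, induction shows that the increments are orthogonal, so that $(m_i,m_j)=v_{\min(i,j)}$ and $(x,m_j)=r$. By (B1), letting also $n\to\infty$,

$$N^{-1}\big[\beta H(m_n)+U\cdot m_n\big]\to\xi_\omega(r)+\varphi(v)\xi_\omega'(v)+\int_v^{1-\eta}\varphi\,\xi''\,dw .\tag{B2}$$

The output is the radial projection of $m_n$ on the sphere.

*The entropy.* With $\theta_j=b_j/(1-v_j)$, define

$$\ell(z)=\exp\sum_{j=0}^{n-1}\Big[\theta_j\,g_{j+1}\cdot(z-m_j)-\tfrac12\theta_j^2|z-m_j|^2\Big].$$

Each $g_{j+1}$ is independent of everything used before it. Hence $\mathbb E[\ell(z)\mid x,Y,U]=1$ for every $z$.

Let $\mathcal T$ be the set of points of the sphere whose projection on the span of all the vectors used is within Euclidean distance one of $m_n$. It lies in the cap of radius $3\sqrt\eta$ around the output. In the same limits, $N^{-1}\log\sigma(\mathcal T)\to\frac12\log\eta$, and uniformly on $\mathcal T$,

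$$N^{-1}\log\ell\simeq\sum_j\frac{b_j^2}{2(1-v_j)}\to\frac12\int_v^{1-\eta}\frac{1-\varphi^2\xi''}{1-w}\,dw .$$

On $\mathcal T$ we also have $U\cdot z=U\cdot m_n+o(N)$ and $H(z)\ge H(m_n)-C\sqrt\eta\,N$. Add these contributions to (B2). For $n$ and then $K$ large, uniformly in $v$, we get w.h.p.

$$\int_{\mathcal T}\ell\,d\Lambda_\omega\ge e^{N(W(v)-C\sqrt\eta)} .$$

Let $\mathcal E_i$ be the event that, at $v=v^i$, this bound holds and $\mathcal T\subset\mathcal N_i$. Markov's inequality applied to $\int_{\mathcal S}\ell\,d\Lambda_\omega$ gives the estimate of Lemma 5.

*The chain.* Use the same Gaussian vectors for all $v$. For fixed $n$ and $K$, the joint state evolution of two runs is continuous in their parameters. A sufficiently fine finite grid of values of $v$ therefore has consecutive outputs within $\sqrt\eta$ w.h.p. At $v=1-2\eta$ the limiting squared distance from $m_n$ to $x$ is $3\eta$, which gives $\|z_1-x\|\le3\sqrt\eta$. ∎
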